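# A Short Proof of the Real-Time Guarantees for Voltage-Constrained Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Kekatos, and Saad designed a real-time scheme for competing energy storage units on a voltage-constrained feeder. Their main result has three parts: the scheme respects the battery capacities, its average cost is within a constant $K$ of optimal, and its decisions stay close to a generalized Nash equilibrium. This note proves each part by one comparison: with switching off a unit, with the later decisions of an arbitrary schedule, and with a mixture of two schedules. The proof needs no relaxed problem, stationary policy, conditional expectation, or functional derivative, and it invokes no outside theorem. It also covers exchangeable data, benchmarks that know the future, and line flow limits. A stray factor in the original price bounds is corrected.

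**Index Terms.** Energy storage, Lyapunov optimization, potential games, voltage regulation.

## I. Introduction

A battery that charges now gives up room for charging later, and batteries on one feeder interact through prices and voltages. Since optimal schedules are hard to compute, simple real-time rules with provable guarantees are valuable.

Many such rules come from Lyapunov optimization [2], which was applied to a single battery in [3] and to storage networks in [4]. Gupta, Kekatos, and Saad [1] carried it over to a voltage-constrained game. They derive feasibility from a threshold theorem and an induction with six subcases. To bound the cost, they relax the capacity constraints, cite from [2] the existence of an optimal stationary policy, and compare conditional drifts. To bound the distance from equilibrium, they appeal to optimality conditions for Fréchet differentiable functionals.

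A second line of work views such rules as stochastic dual subgradient methods; see [5] for storage. References [6] and [7] measure the cost against a static problem with constraints in expectation. Reference [8] ties the dual function to the optimal average cost through a convexified problem. The closest argument to the one given here is that of Balseiro, Lu, and Mirrokni [9], recently applied to battery degradation in [10]. It treats a finite horizon and resources that cannot be replenished. Weak duality bounds the hindsight optimum by an expected dual function, and conditioning on the past with optional stopping links that function to the online reward.

This note gives a short, self-contained proof of Theorems 2–4 of [1]. Its central step holds the virtual queue of period $t$ fixed and tests it against all *later* decisions of an arbitrary feasible schedule. These decisions have bounded partial sums, so the queue term averages out. In substance this is weak duality, but a single equality in distribution replaces both the auxiliary problem and the conditioning. Sections II–IV recall the model, the game, and the solver. Section V states the result and credits the ideas used, and Section VI concludes. The main proofs are in the Appendix.

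Boldface letters are vectors and matrices, and inequalities between vectors hold entrywise. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$.

## II. System Model

There are $N$ users, each with one battery. The data of period $t=0,1,\ldots$ form a random vector

$$\boldsymbol\omega^t:=(r^t,c_0^t,c_p^t,c_r^t,\boldsymbol\ell^t,\mathbf q^t)$$

with values in a fixed bounded set. It contains the regulation signal $r^t\in\{\pm1\}$, three price coefficients with $c_p^t\ge\underline c_p\ge0$, and the active and reactive loads.

The charges $\mathbf b^t$ drive the states of charge (SoCs), which must obey

$$\mathbf s^{t+1}=\mathbf s^t+\mathbf b^t,\qquad \underline{\mathbf s}\le\mathbf s^t\le\overline{\mathbf s}.\tag{1}$$

The initial state $\mathbf s^0$ is fixed and lies within these limits. In each period, $\mathbf b^t$ must belong to the polytope $\mathcal B(\boldsymbol\omega^t)$ of vectors $\mathbf b$ satisfying

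$$\underline{\mathbf b}\le\mathbf b\le\overline{\mathbf b},\qquad r^t\mathbf b\ge\mathbf 0,\qquad \alpha\mathbf 1\le-\mathbf R(\boldsymbol\ell^t+\mathbf b)-\mathbf X\mathbf q^t\le\beta\mathbf 1.\tag{2}$$

Here $\underline{\mathbf b}\le\mathbf 0\le\overline{\mathbf b}$ are the rate limits. The last constraint is the linearized voltage limit, and the resistance matrix $\mathbf R$ has nonnegative entries. With net demand $\mathbf p=\boldsymbol\ell^t+\mathbf b$, user $n$ pays

$$f_n^t(\mathbf b):=(c_0^t+c_p^t\mathbf 1^\top\mathbf p)\,p_n-r^tc_r^tb_n.\tag{3}$$

The two assumptions of [1] are in force throughout.

*(a1)* Every unit has $\overline s_n-\underline s_n>\overline b_n-\underline b_n$.

*(a2)* The loads alone respect the voltage limits, that is, $\mathbf 0\in\mathcal B(\boldsymbol\omega^t)$ for all $t$.

## III. The Game and Its Potential

The aggregate cost introduced in [1] is

$$f^t(\mathbf b):=c_0^t\mathbf 1^\top\mathbf p+\frac{c_p^t}{2}\,\mathbf p^\top(\mathbf I+\mathbf 1\mathbf 1^\top)\mathbf p-r^tc_r^t\mathbf 1^\top\mathbf b.\tag{4}$$

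Expanding it in $\mathbf b$ gives

$$f^t(\mathbf b)=f^t(\mathbf 0)+(\mathbf g^t)^\top\mathbf b+Q^t(\mathbf b),\tag{5}$$

where the marginal prices and the quadratic part are

$$g_n^t:=c_0^t+c_p^t(\mathbf 1^\top\boldsymbol\ell^t+\ell_n^t)-r^tc_r^t,\qquad Q^t(\mathbf b):=\frac{c_p^t}{2}\left[\|\mathbf b\|_2^2+(\mathbf 1^\top\mathbf b)^2\right].$$

A *schedule* $\{\mathbf b^t\}$ is a sequence of Borel functions of the data. It is *feasible* if it satisfies (1)–(2) for all $t$. One may admit only causal schedules, or also those that see the future. Everything below holds for either choice. Define

$$F_T(\{\mathbf b^t\}):=\frac1T\sum_{t=0}^{T-1}\mathbb E[f^t(\mathbf b^t)],\qquad \tilde\phi:=\inf_{\{\mathbf b^t\}\text{ feasible}}\ \liminf_{T\to\infty}F_T(\{\mathbf b^t\}).\tag{6}$$

A feasible schedule is *optimal* if its averages $F_T$ converge to $\tilde\phi$.

The difference $f^t-f_n^t$ does not depend on $b_n$. A deviation by user $n$ alone therefore changes that user's average cost and $F_T$ by the same amount. Hence no feasible unilateral deviation from an optimal schedule gains in the long run, and such a schedule is a generalized Nash equilibrium (GNE), as observed in [1].

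Reference [1] writes all time averages as limits and presumes that they exist. Under that convention, (6) is its aggregate problem. The next proposition shows that the two problems agree even without the convention. It is not used in proving Theorem 1.

**Proposition 1.** *If the data are independent and identically distributed (iid), an optimal schedule exists. Consequently, the minimum of $\lim_T F_T$ over the feasible schedules having such a limit is $\tilde\phi$, and its minimizers are exactly the optimal schedules.*

## IV. The Real-Time Solver

Fix weights $w_n>0$ and shifts $\gamma_n$, and set $\hat{\mathbf s}^0=\mathbf s^0$. In period $t$, the solver of [1] forms the weighted virtual queues $\lambda_n^t:=w_n(\hat s_n^t+\gamma_n)$ and selects

$$\hat{\mathbf b}^t\in\arg\min_{\mathbf b\in\mathcal B(\boldsymbol\omega^t)}\left\{f^t(\mathbf b)+(\boldsymbol\lambda^t)^\top\mathbf b\right\}.\tag{7}$$

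It then sets $\hat{\mathbf s}^{t+1}=\hat{\mathbf s}^t+\hat{\mathbf b}^t$. The SoC limits are not imposed.

Ties are broken by any fixed Borel rule. The optimal value of (7) is denoted by $h(\boldsymbol\lambda^t,\boldsymbol\omega^t)$. The function $h$ is the same in every period, because $f^t$ depends on $t$ only through $\boldsymbol\omega^t$.

## V. Analysis of the Solver

Let $\underline g_n<\overline g_n$ be any constants that bound the marginal prices:

$$\underline g_n\le g_n^t\le\overline g_n\quad\text{for all }t.\tag{8}$$

As in [1], the parameters are chosen so that, for all $n$,

$$-\frac{\underline g_n}{w_n}+\overline b_n-\overline s_n\ \le\ \gamma_n\ \le\ -\frac{\overline g_n}{w_n}+\underline b_n-\underline s_n.\tag{9}$$

This interval is nonempty exactly when $w_n\delta_n\ge1$, where $\delta_n:=(\overline s_n-\underline s_n+\underline b_n-\overline b_n)/(\overline g_n-\underline g_n)$. The only role of (a1) is to make $\delta_n$ positive. Set

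$$\hat\phi:=\limsup_{T\to\infty}F_T(\{\hat{\mathbf b}^t\}),\qquad K:=\frac12\sum_{n=1}^Nw_n\max\{\overline b_n^2,\underline b_n^2\}.$$

The three parts of the next result are Theorems 2, 3, and 4 of [1], respectively.

**Theorem 1.** *Let (8) and (9) hold.*

*(a) The schedule $\{\hat{\mathbf b}^t\}$ is feasible for every realization of the data.*

*(b) If the data are iid, then*

$$\tilde\phi\le\hat\phi\le\tilde\phi+K.\tag{10}$$

*(c) If in addition $\underline c_p>0$, then every optimal schedule $\{\tilde{\mathbf b}^t\}$ satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\hat{\mathbf b}^t-\tilde{\mathbf b}^t\|_2^2\big]\le\frac{2(\hat\phi-\tilde\phi)}{\underline c_p}\le\frac{2K}{\underline c_p}.\tag{11}$$

The network enters the proof only through convexity and the following fact.

**Lemma 1.** *If $\mathbf b\in\mathcal B(\boldsymbol\omega^t)$ and each $b_n'$ lies between $0$ and $b_n$, then $\mathbf b'\in\mathcal B(\boldsymbol\omega^t)$ and $Q^t(\mathbf b')\le Q^t(\mathbf b)$.*

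*Proof.* The rate and sign constraints are clearly preserved. The entries of $\mathbf b$ share one sign and those of $\mathbf R$ are nonnegative, so $\mathbf R\mathbf b'$ lies entrywise between $\mathbf 0$ and $\mathbf R\mathbf b$. Both $\mathbf 0$ and $\mathbf b$ meet the voltage limits, and hence so does $\mathbf b'$. Likewise, $|\mathbf 1^\top\mathbf b'|\le|\mathbf 1^\top\mathbf b|$ and $\|\mathbf b'\|_2\le\|\mathbf b\|_2$. ∎

The proof of Theorem 1 borrows several ideas. Switching off one unit is the comparison made in [1]; recording its outcome as a single sign inequality removes the case analysis. The telescoping quadratic is standard [2], [3]. Holding a queue fixed over a frame appears in the lookahead analysis of [2, Ch. 4], and comparison with a hindsight optimum by weak duality appears in [9]. Part (c) adapts the textbook argument for quadratic growth of a strongly convex function.

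The proof also yields a smaller constant when the rate limits are asymmetric.

**Corollary 1.** *Theorem 1 holds with $K$ replaced by $\frac12\sum_nw_n\overline b_n|\underline b_n|\le K$.*

**Remark 1 (the price bounds).** The appendix of [1] uses $\underline g_n$ and $\overline g_n$ as bounds on the marginal price, which is what (8) requires. For nonnegative loads, valid choices in terms of the price and load limits are

$$\underline g_n=\underline c_0+\underline c_p(\mathbf 1^\top\underline{\boldsymbol\ell}+\underline\ell_n)-\overline c_r,\qquad \overline g_n=\overline c_0+\overline c_p(\mathbf 1^\top\overline{\boldsymbol\ell}+\overline\ell_n)+\overline c_r.$$

If a term in parentheses is negative, it should be multiplied by the other endpoint of $[\underline c_p,\overline c_p]$.

The formulas printed in [1] carry an extra factor $1/N$ on the load terms, and with that factor feasibility can fail. Take $N=2$, slack voltage limits, and the constant data $r^t=-1$, $c_0^t=0$, $c_p^t=c_r^t=1$, $\ell_n^t=4$. Let the SoC range be $[0,4]$, the rate range be $[-1,1]$, and $\mathbf s^0=\mathbf 0$. The printed bounds are $5$ and $7$, which permit $w_n=1$ and $\gamma_n=-8$. But $g_n^0=13$, so the objective in (7) has partial derivatives $5+b_n+\mathbf 1^\top\mathbf b\ge2$ on $[-1,0]^2$. The solver then discharges two empty batteries. Whenever the printed constants do satisfy (8), Theorem 1 covers them.

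**Remark 2 (extensions).** Independence is used only for the equality in (13) below, so Theorem 1 also holds for exchangeable data.

The theorem also survives the line and transformer limits that [1, Remark 3] leaves without a guarantee, provided the loads alone respect them. In the linearized model, an active flow is a sum of downstream demands, and reactive flows do not depend on $\mathbf b$. Each limit thus confines a sum of entries of $\mathbf b$ to an interval containing zero. The set $\mathcal B(\boldsymbol\omega^t)$ remains a polytope, and Lemma 1 holds with the same proof.

## VI. Conclusions

The guarantees of [1] rest on three elementary facts. A unit can always be switched off, the charges of a feasible schedule have bounded partial sums, and mixtures of feasible schedules are feasible. The first fact depends on all units following the regulation signal, and the present argument does not cover the setting where they may ignore it.

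## Appendix

### Proof of Theorem 1

*(a) Switch off one unit.* By Lemma 1, setting the $n$-th entry of $\hat{\mathbf b}^t$ to zero keeps the vector in $\mathcal B(\boldsymbol\omega^t)$ and does not increase $Q^t$. Since $\hat{\mathbf b}^t$ solves (7), the expansion (5) forces

$$\big[g_n^t+w_n(\hat s_n^t+\gamma_n)\big]\,\hat b_n^t\le0.\tag{12}$$

Together with (8) and (9), this gives

$$\begin{aligned}
\hat b_n^t>0\ &\Longrightarrow\ \hat s_n^t\le-\gamma_n-\underline g_n/w_n\le\overline s_n-\overline b_n,\\
\hat b_n^t<0\ &\Longrightarrow\ \hat s_n^t\ge-\gamma_n-\overline g_n/w_n\ge\underline s_n-\underline b_n.
\end{aligned}$$

A unit thus moves toward an SoC limit only when there is room for a full step. It never leaves $[\underline s_n,\overline s_n]$.

*(b) Hold the queue fixed.* Fix $t$ and a feasible schedule $\{\mathbf b^\tau\}$. The vector $\boldsymbol\lambda^t$ is a bounded function of $\boldsymbol\omega^0,\ldots,\boldsymbol\omega^{t-1}$. For every $\tau\ge t$, the pairs $(\boldsymbol\lambda^t,\boldsymbol\omega^t)$ and $(\boldsymbol\lambda^t,\boldsymbol\omega^\tau)$ therefore have the same distribution. Since $\mathbf b^\tau\in\mathcal B(\boldsymbol\omega^\tau)$,

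$$\mathbb E[h(\boldsymbol\lambda^t,\boldsymbol\omega^t)]=\mathbb E[h(\boldsymbol\lambda^t,\boldsymbol\omega^\tau)]\le\mathbb E\big[f^\tau(\mathbf b^\tau)+(\boldsymbol\lambda^t)^\top\mathbf b^\tau\big].\tag{13}$$

Average over $\tau=t,\ldots,T-1$. The queue terms sum to $(\boldsymbol\lambda^t)^\top(\mathbf s^T-\mathbf s^t)$, which is bounded uniformly in $T$, so their average vanishes as $T\to\infty$. Omitting the first $t$ costs does not affect the lower limit in (6). Taking that lower limit, and then the infimum over feasible schedules, yields

$$\mathbb E\big[f^t(\hat{\mathbf b}^t)+(\boldsymbol\lambda^t)^\top\hat{\mathbf b}^t\big]\le\tilde\phi\quad\text{for every }t.\tag{14}$$

Put $L^t:=\frac12\sum_nw_n(\hat s_n^t+\gamma_n)^2\ge0$. Expanding the square shows that $(\boldsymbol\lambda^t)^\top\hat{\mathbf b}^t=L^{t+1}-L^t-\frac12\sum_nw_n(\hat b_n^t)^2$. Averaging (14) over $t<T$ now gives

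$$F_T(\{\hat{\mathbf b}^t\})\le\tilde\phi+\frac{L^0}{T}+\frac1{2T}\sum_{t=0}^{T-1}\sum_{n=1}^Nw_n\mathbb E[(\hat b_n^t)^2]\le\tilde\phi+\frac{L^0}{T}+K.\tag{15}$$

Hence $\hat\phi\le\tilde\phi+K$. The bound $\tilde\phi\le\hat\phi$ follows from part (a).

*(c) Mix the two schedules.* For $0<\theta<1$, the schedule $\mathbf b_\theta^t:=(1-\theta)\tilde{\mathbf b}^t+\theta\hat{\mathbf b}^t$ is feasible, by part (a) and the linearity of (1)–(2). Let $D_T:=\frac1T\sum_{t<T}\mathbb E[Q^t(\hat{\mathbf b}^t-\tilde{\mathbf b}^t)]$. Because $f^t$ is an affine function plus the quadratic form $Q^t$,

$$\theta(1-\theta)D_T=(1-\theta)F_T(\{\tilde{\mathbf b}^t\})+\theta F_T(\{\hat{\mathbf b}^t\})-F_T(\{\mathbf b_\theta^t\}).$$

By (6), the upper limit of the right side is at most $(1-\theta)\tilde\phi+\theta\hat\phi-\tilde\phi=\theta(\hat\phi-\tilde\phi)$. Divide by $\theta$ and let $\theta\downarrow0$ to obtain $\limsup_TD_T\le\hat\phi-\tilde\phi$. Since $Q^t(\mathbf b)\ge\frac12\underline c_p\|\mathbf b\|_2^2$, this and (10) prove (11). ∎

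### Proof of Corollary 1

As in the Bhatia–Davis inequality [11], expanding $(\overline b_n-\hat b_n^t)(\hat b_n^t-\underline b_n)\ge0$ gives

$$(\hat b_n^t)^2\le\overline b_n|\underline b_n|+(\overline b_n+\underline b_n)\hat b_n^t.$$

Insert this into the middle expression of (15). The linear terms contribute $O(1/T)$, because $\sum_{t<T}\hat b_n^t=\hat s_n^T-s_n^0$ is bounded by part (a). The improved cost bound then carries over to (11). ∎

### Proof of Proposition 1

For each $k\ge1$, choose a feasible schedule and a horizon $T_k\ge k$ for which $F_{T_k}\le\tilde\phi+1/k$. A *block of type $k$* lasts $T_k$ periods. It evaluates this reference schedule on the data shifted to the start of the block. It then shrinks each charge toward zero just enough to keep the actual SoC within its limits. By Lemma 1, the shrunken decisions satisfy (2).

The reference SoC starts the block at $\mathbf s^0$ and stays within the limits. Shrinking the $n$-th charge by an amount $d$ therefore brings the actual SoC of unit $n$ closer to its reference by exactly $d$. Otherwise their distance does not change. The total shrinkage of unit $n$ in one block is thus at most $\overline s_n-\underline s_n$.

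The costs are uniformly Lipschitz on $[\underline{\mathbf b},\overline{\mathbf b}]$, and shifting iid data preserves their distribution. So there is a constant $C$ such that a block of type $k$ has expected cost per period at most $\tilde\phi+1/k+C/T_k$.

Run $kT_{k+1}$ blocks of type $k$, for $k=1,2,\ldots$ in turn. An unfinished block of type $k+1$ occupies at most a fraction $1/k$ of the elapsed time, and the costs are bounded. Hence the resulting schedule has $\limsup_TF_T\le\tilde\phi$. It is feasible, and it is causal if the references are, so (6) gives $F_T\to\tilde\phi$. The second claim follows because no feasible schedule has a limit below $\tilde\phi$. ∎
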